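# Asymptotic Normality Justifies the Jackknife for Convex Functionals at Almost All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial area under the ROC curve (pAUC) is not a smooth functional, but it is convex in each of its two distributions. We show that such convexity can replace the smoothness conditions of jackknife theory. Let a one- or two-sample functional be convex in each argument. Let its plug-in estimator be asymptotically normal, centered at the target, with variance of the usual form $\sigma_1^2/m+\sigma_2^2/n$. Then, at all but a vanishing fraction of sample sizes, the delete-one jackknife variance estimator is consistent, and the jackknife $t$ statistic and the jackknife empirical likelihood ratio have their standard limits. The exception cannot be removed: with one sample, the last two conclusions can fail on any prescribed infinite set of density zero. The infinitesimal jackknife and the profile empirical likelihood have no exceptional sizes, and neither does the bootstrap under a second-moment bound. Under a margin condition, we obtain jackknife inference without exceptional sizes for the largest pAUC attained by linear combinations of a growing number of markers.

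**Key words and phrases:** Convex functional, jackknife empirical likelihood, partial AUC, reverse submartingale, Wilks' theorem.

## 1. Introduction

The accuracy of a diagnostic marker at low false positive rates is often summarized by a partial area under its ROC curve. Let the marker have continuous distributions $F$ and $G$ among diseased and healthy subjects, and write $S_G=1-G$. The area over false positive rates up to $P_0\in(0,1)$ is

$$\mathrm{pAUC}(P_0)=\int\{P_0-S_G(x)\}_+\,dF(x),\tag{1.1}$$

and the corresponding area under the ordinal dominance curve is $\int\{P_0-F(y)\}_+\,dG(y)$. Substituting empirical distributions in (1.1) gives the estimator of Wang and Chang (2011). Yang, Lu and Zhao (2017) proved, under differentiability conditions on $F$ and $G$, that the jackknife and the jackknife empirical likelihood (JEL) are valid for it. This is not obvious, since (1.1) has a kink at a quantile and the jackknife fails for sample quantiles (Efron (1979)). Our starting point is that (1.1) is linear in $F$ and convex in $G$.

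General justifications of the jackknife ask for more than asymptotic normality. Arvesen (1969) and Jing, Yuan and Zhou (2009) used the structure of U-statistics, while Parr (1985) and Shao (1993) used strong forms of differentiability. For less smooth estimators, Shao and Wu (1989) and Li, Ertefaie and van der Laan (2026) delete many observations at a time and assume a linear expansion with a controlled remainder. The inequality of Efron and Stein (1981) needs no smoothness, but concerns only the expectation of the variance estimator.

Convex and concave functionals have been studied as optimal values of stochastic programs. Mak, Morton and Wood (1999) showed that their bias is monotone in the sample size. Lam and Qian (2018) applied the infinitesimal jackknife to a bagged optimal value. Duchi, Glynn and Namkoong (2021) developed empirical likelihood under Donsker and Hadamard differentiability conditions. For Hadamard directionally differentiable maps, Fang and Santos (2019) tied bootstrap consistency to linearity of the derivative, and Namkoong (2026) found the limit of the empirical likelihood ratio for such functions of a mean.

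We show that, for a functional convex in each argument, a centered central limit theorem with the usual two-sample variance is enough. No derivative, influence function, moment bound or empirical process condition is assumed, and the model may change with the sample sizes. The delete-one jackknife and the JEL are then valid at all but a vanishing fraction of sample sizes. For a fixed one-sample model the exceptional set has density zero, and every infinite set of density zero can occur. We also treat linear combinations of such functionals. These include differences of correlated pAUCs, which Yang, Lu and Zhao (2017) proposed for further study.

Section 2 states the general results. Section 3 applies them to the best linear combination of markers, and Section 4 is a discussion. All proofs are given in the supplementary materials that follow it.

## 2. Main Procedures

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from distributions $F$ and $G$ on arbitrary measurable spaces. Let $F_m$ and $G_n$ be their empirical distributions, put $N=m+n$, and write $F\varphi=\int\varphi\,dF$. For probability vectors $w$ and $v$, let $F^w=\sum_iw_i\delta_{X_i}$ and $G^v=\sum_jv_j\delta_{Y_j}$.

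Let $T$ be a real function of pairs of finitely supported distributions, such that each $T(F^w,G^v)$ is measurable in the data. The plug-in estimator of the target $\theta$ is $T_{m,n}=T(F_m,G_n)$.

Limits are taken along a suppressed index, on which the spaces, $F$, $G$, $T$, $\theta$ and the numbers $\sigma_1,\sigma_2$ below may depend. Nominal sample sizes $m_0$ and $n_0$ tend to infinity at arbitrary relative rates. A sequence $(m,n)$ is *comparable* if $m/m_0$ and $n/n_0$ are bounded away from zero and infinity. We use two conditions.

**C.1.** $T$ is convex in each argument when the other is fixed.

**C.2.** Along every comparable sequence,
$$\frac{T_{m,n}-\theta}{\tau}\xrightarrow{d}N(0,1),\qquad \tau^2=\tau_{m,n}^2=\frac{\sigma_1^2}{m}+\frac{\sigma_2^2}{n}>0.$$

A change of sign covers functionals that are concave in each argument. Dropping the second sample throughout gives one-sample versions of the results, with the same proofs.

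The first result produces an influence function, together with an expansion that survives reweighting of the data. For $K\ge2$, let
$$B_m(K)=\Big\{w:\ \sum_iw_i=1,\ \ \min_i mw_i\ge \frac1K,\ \ \sum_i(mw_i-1)^2\le K^2\Big\}.$$

**Theorem 1.** *Under C.1–C.2, there are functions $\varphi,\psi$, which may depend on the suppressed index, with $F\varphi=G\psi=0$ and the following property. Along every comparable sequence, $F\varphi^2/m+G\psi^2/n=\tau^2\{1+o(1)\}$ and, for every fixed $K\ge2$,*
$$\sup_{w\in B_m(K),\,v\in B_n(K)}\big|T(F^w,G^v)-\theta-F^w\varphi-G^v\psi\big|=o_p(\tau).$$

Duchi, Glynn and Namkoong (2021) obtained expansions over such neighborhoods from differentiability.

Index the pooled observations by $h=1,\dots,N$, and let $T^{(-h)}$ be the estimator with observation $h$ deleted. The pseudo-values, the jackknife estimator and its squared standard error are
$$V_h=NT_{m,n}-(N-1)T^{(-h)},\qquad T_{jack}=\frac1N\sum_hV_h,\qquad \hat s^2=\frac1{N^2}\sum_h(V_h-T_{jack})^2.$$
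With $\sup\emptyset=-\infty$, the JEL statistic is
$$l(t)=-2\sup\Big\{\sum_h\log(Np_h):\ p_h>0,\ \sum_hp_h=1,\ \sum_hp_hV_h=t\Big\}.$$
Finally, put
$$b=\sum_h\{T^{(-h)}-T_{m,n}\}.$$
This is $N/(N-1)$ times the jackknife estimate of bias, and it is nonnegative under C.1.

**Theorem 2.** *Assume C.1–C.2.*

*(a) Along a comparable sequence, the following are equivalent:*

- *(i) $b=o_p(\tau)$;*
- *(ii) $b=o_p(\hat s)$;*
- *(iii) $\hat s/\tau\xrightarrow{p}1$ and $(T_{jack}-\theta)/\hat s\xrightarrow{d}N(0,1)$.*

*Each of them implies $l(\theta)\xrightarrow{d}\chi_1^2$.*

*(b) There are sets $\mathcal E$ of $o(m_0n_0)$ pairs such that (i) holds along every sequence of pairs in $(m_0,2m_0]\times(n_0,2n_0]$ that avoids $\mathcal E$. Along every such sequence, therefore,*
$$\frac{\hat s}{\tau}\xrightarrow{p}1,\qquad \frac{T_{jack}-\theta}{\hat s}\xrightarrow{d}N(0,1),\qquad l(\theta)\xrightarrow{d}\chi_1^2.\tag{2.1}$$

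Criterion (ii) compares two numbers that the jackknife itself supplies. When it holds, $\{t:l(t)\le\chi_1^2(\alpha)\}$ is an asymptotic $100(1-\alpha)\%$ confidence interval, where $\chi_1^2(\alpha)$ is the upper $\alpha$-quantile.

**Corollary 1.** *Let $T,F,G,\theta,\sigma_1,\sigma_2$ be fixed. Assume C.1, and assume the limit in C.2 whenever $N\to\infty$ and $m/N\to\lambda\in(0,1)$. Then there is a set $\mathcal E$ with $|\mathcal E\cap[1,M]^2|=o(M^2)$ such that (2.1) holds as $m\asymp n\to\infty$ outside $\mathcal E$. With one sample, (2.1) holds outside a set of integers of density zero.*

Nothing more can be said in general about the one-sample exceptional set.

**Theorem 3.** *Let $\mathcal E\subset\{2,3,\dots\}$ be any infinite set of density zero, and let $F$ be uniform on $[0,1]$. There is a bounded convex functional $T$, continuous in total variation, such that $\sqrt m\{T(F_m)-1/2\}\xrightarrow{d}N(0,1/12)$, while, as $m\to\infty$ in $\mathcal E$,*
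$$\frac{T_{jack}-1/2}{\hat s}\xrightarrow{p}-\infty,\qquad l(1/2)\xrightarrow{p}\infty.$$

In this example the centering of the pseudo-values fails; the variance estimator remains consistent.

**Remark 1.** Randomization avoids the exceptional sizes. Fix $\delta\in(0,1/2)$, and discard independent, uniformly distributed numbers of at most $\delta m$ and $\delta n$ observations. By Theorem 2(b), with nominal sizes $\lceil m/2\rceil$ and $\lceil n/2\rceil$, the retained data satisfy (2.1) along every comparable sequence.

Three related methods need no randomization. Let $\gamma$ and $\gamma'$ be any subgradients of $w\mapsto T(F^w,G_n)$ and $v\mapsto T(F_m,G^v)$ at the uniform weights, each centered to have sum zero. The infinitesimal jackknife variance of Jaeckel (1972) then takes the form $\hat s_{IJ}^2=\|\gamma\|^2/m^2+\|\gamma'\|^2/n^2$, where $\|\cdot\|$ is the Euclidean norm. The profile empirical likelihood statistic is
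$$l^*(t)=-2\sup\Big\{\sum_i\log(mw_i)+\sum_j\log(nv_j):\ T(F^w,G^v)=t\Big\}.$$
Let $F^*$ and $G^*$ be the empirical distributions of independent bootstrap samples of sizes $m$ and $n$. Only the bootstrap needs a further condition.

**C.3.** For a fixed constant $C$, $E(T_{s,t}-\theta)_+^2\le C\tau_{s,t}^2$ for all $1\le s\le m$ and $1\le t\le n$.

**Theorem 4.** *Under C.1–C.2, along every comparable sequence, $\hat s_{IJ}/\tau\xrightarrow{p}1$ and $l^*(\theta)\xrightarrow{d}\chi_1^2$. If C.3 also holds, the conditional law of $\{T(F^*,G^*)-T_{m,n}\}/\tau$ given the data converges weakly to $N(0,1)$ in probability.*

The jackknife results extend to contrasts, which need not be convex.

**Corollary 2.** *For fixed $k$, let $T_1,\dots,T_k$ be computed from the same two samples, each satisfying C.1–C.2. Denote their targets, scales and influence functions by $\theta_r,\tau_r,\varphi_r,\psi_r$. For real $a_1,\dots,a_k$, put*
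$$T=\sum_ra_rT_r,\qquad\theta=\sum_ra_r\theta_r,\qquad \tau^2=\frac1mF\Big(\sum_ra_r\varphi_r\Big)^2+\frac1nG\Big(\sum_ra_r\psi_r\Big)^2.$$
*Suppose $\tau>0$ and $\sum_r|a_r|\tau_r=O(\tau)$. Then (2.1) holds for $T$ along every comparable sequence on which each $T_r$ satisfies (i). In particular, it holds outside $o(m_0n_0)$ pairs of $(m_0,2m_0]\times(n_0,2n_0]$.*

## 3. An Application

Suppose each subject has $d$ markers. Following the approach of Wang and Chang (2011), consider the largest pAUC of a linear score with coefficients in a set $\mathcal B\subset\mathbb R^d$:
$$T(F,G)=\sup_{\beta\in\mathcal B}\int\big[P_0-G\{y:\beta^\top y>\beta^\top x\}\big]_+\,dF(x),\qquad\theta=T(F,G).\tag{3.1}$$
The estimator $T_{m,n}$ selects and evaluates the score on the same data, and the jackknife repeats the selection after each deletion. Suprema are assumed measurable.

The expression in square brackets is nonnegative exactly on a set $\{\beta^\top x\ge c\}$. Hence
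$$T(F,G)=\sup_{f\in\mathcal H}(F\times G)f,\tag{3.2}$$
where $\mathcal H$ consists of the kernels
$$f(x,y)=I(\beta^\top x\ge c)\{P_0-I(\beta^\top y>\beta^\top x)\},\qquad\beta\in\mathcal B,\ c\in\mathbb R.$$
In particular, C.1 holds. Write $f_1(x)=Gf(x,\cdot)$, $f_2(y)=Ff(\cdot,y)$ and $\Delta(f)=\theta-(F\times G)f$. We use a margin condition of the kind familiar from empirical risk minimization.

**C.4.** We have $m_0\asymp n_0$. Some $f^*\in\mathcal H$ has $\Delta(f^*)=0$, and $\sigma_1^2=\mathrm{Var}f_1^*(X)$ and $\sigma_2^2=\mathrm{Var}f_2^*(Y)$ have a sum bounded away from zero. For all $f\in\mathcal H$,
$$F(f_1-f_1^*)^2+G(f_2-f_2^*)^2\le\eta+L\Delta(f),$$
where $\eta\in[0,1]$ and $L\ge1$ satisfy $d\eta\log(e/\eta)\to0$ and $Ld\log N=o(\sqrt N)$. The first expression is read as zero if $\eta=0$.

**Theorem 5.** *Under C.4, the functional (3.1) satisfies C.2, and (2.1) holds along every comparable sequence.*

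**Corollary 3.** *If $m_0\asymp n_0$, then C.4 holds in each of the following cases.*

*(a) The model is fixed, a maximizer $f^*$ exists with $\sigma_1^2+\sigma_2^2>0$, and $\Delta(f)\to0$ forces $f\to f^*$ in $L^2(F\times G)$. For a single marker, with $\mathcal B=\{1\}$, the last requirement holds if $F\{x:S_G(x)=P_0\}=0$.*

*(b) $X\sim N(\mu,I_d)$, $Y\sim N(0,I_d)$, $\mathcal B$ is the unit sphere, $\|\mu\|>0$ and $P_0$ are fixed, and $d\log N=o(\sqrt N)$.*

Case (a) covers the setting of Yang, Lu and Zhao (2017) whenever the limiting variance is positive. Case (b) allows almost $\sqrt N$ markers. By Corollary 2, the JEL also applies to the difference between the optimized pAUCs of two panels measured on the same subjects. It suffices that each panel satisfy C.4 and that the asymptotic variance of the difference be of exact order $1/N$.

## 4. Discussion

Condition C.2 is the natural minimum, since it follows whenever $\hat s/\tau\to1$ and $(T_{m,n}-\theta)/\hat s\to N(0,1)$. Condition C.1 cannot be relaxed to quasi-convexity, as the sample median shows.

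Any supremum of bilinear functionals satisfies C.1, so existing limit theorems give jackknife procedures without further analysis. One example is the entropic transportation cost, by its dual formula. The central limit theorem of del Barrio et al. (2023) for sub-Gaussian distributions yields Corollary 1 for this cost when the limiting variance is positive.

The results are first-order and give no rate for the coverage error. They do not cover non-normal limits, such as those caused by ties between optimal scores.

## Supplementary Materials

In S1–S3 and S5 we replace $T$ by $(T-\theta)/\tau_{m_0,n_0}$. Then $\theta=0$, and $\tau$ is bounded away from zero and infinity along comparable sequences. For index sets $A$ and $B$, $T(A,B)$ denotes the estimator computed from those subsamples. The constant $C$ may change from line to line.

### S1. Linearization

**Lemma 1.** *Let each of finitely many sequences $Z_1,\dots,Z_k$ converge in distribution to $N(0,1)$, and let $c_1,\dots,c_k$ be bounded nonrandom sequences. If $\sum_rc_rZ_r\ge0$, then $\sum_rc_rZ_r=o_p(1)$.*

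*Proof.* Every subsequence has a further subsequence along which the coefficients converge and the $Z_r$ converge jointly. The limit of the sum is nonnegative and has mean zero, so it is zero. ∎

**Lemma 2.** *There are centered $\varphi,\psi$ such that, along every comparable sequence,*
$$T_{m,n}=F_m\varphi+G_n\psi+o_p(1),\qquad F\varphi^2/m+G\psi^2/n=\tau^2+o(1).$$

*Proof. Step 1: additivity.* For each comparable sequence, truncate $T_{m,n}$ at a level that grows sufficiently slowly, and subtract the mean. The resulting statistic $\bar T_{m,n}$ is symmetric within each sample and satisfies $\bar T_{m,n}-T_{m,n}=o_p(1)$ and $E\bar T_{m,n}^2=\tau^2+o(1)$. Hence $\bar T_{m,n}^2$ is uniformly integrable.

Split each sample into at most two blocks $A_a$ and $B_c$ of comparable sizes, with proportions $p_a$ and $q_c$. By C.1, $T_{m,n}\le\sum_{a,c}p_aq_cT(A_a,B_c)$. Lemma 1 and uniform integrability give
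$$\bar T_{m,n}-\sum_{a,c}p_aq_c\bar T(A_a,B_c)\to0\quad\text{in }L^2.\tag{S.1}$$

*Step 2: removal of interactions.* Halve both samples, up to rounding, and put
$$U=\frac{\bar T(A_1,B_1)+\bar T(A_2,B_2)}2,\qquad U'=\frac{\bar T(A_1,B_2)+\bar T(A_2,B_1)}2.$$
By independence and the form of $\tau$, both $U$ and $U'$ have second moment $\tau^2+o(1)$. By (S.1), so does $(U+U')/2$. The parallelogram law gives $E(U-U')^2\to0$, and therefore $E(\bar T_{m,n}-U)^2\to0$.

Let $\bar T_{m,n}=\sum_IT_I$ be the orthogonal Hoeffding decomposition over nonempty sets $I$ of pooled indices (see Efron and Stein (1981)). If $I$ meets both $A_1\cup B_1$ and $A_2\cup B_2$, then $U$ has no component indexed by $I$. Thus the sum of $ET_I^2$ over such $I$ tends to zero.

By symmetry, this sum is the same for all splits with the given block sizes. For large $m,n$, a random split separates any two given indices with probability at least $1/3$. Averaging over splits gives $\sum_{|I|\ge2}ET_I^2\to0$. So each comparable sequence has a centered pair $(\varphi,\psi)$ with
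$$\bar T_{m,n}-F_m\varphi-G_n\psi\to0\ \text{ in }L^2,\qquad \frac{F\varphi^2}m+\frac{G\psi^2}n=\tau_{m,n}^2+o(1).\tag{S.2}$$

*Step 3: one pair serves for all sizes.* Write $|\varphi|^2=F\varphi^2/m_0$ and $|\psi|^2=G\psi^2/n_0$ in this step. Let $(\varphi,\psi)$, $(\varphi',\psi')$ and $(\varphi'',\psi'')$ belong to the sizes $(m,n)$, $(m',n)$ and $(m+m',n)$, and put $p=m/(m+m')$. Substitute (S.2) in (S.1), splitting only the first sample. The contributions of the three independent blocks must vanish separately, so
$$|\varphi''-\varphi|\to0,\qquad|\varphi''-\varphi'|\to0,\qquad|\psi''-p\psi-(1-p)\psi'|\to0.$$

Taking $m'=m$ shows that $(\varphi,\psi)$ also satisfies the variance identity in (S.2) at $(2m,n)$. Solving the two identities gives $|\psi|^2=\sigma_2^2/n_0+o(1)$, and this holds for every comparable sequence. For general $m'$, it follows that
$$p(1-p)|\psi-\psi'|^2=p|\psi|^2+(1-p)|\psi'|^2-|p\psi+(1-p)\psi'|^2\to0.$$
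Changing $m$ therefore changes the pair by $o(1)$. By symmetry, so does changing $n$. The pair belonging to $(m_0,n_0)$ proves the lemma. ∎

Let $\xi\in\mathbb R^N$ have entries $\varphi(X_i)/m$ and $\psi(Y_j)/n$, and let $\tilde\xi$ be $\xi$ centered within each sample. The $\xi_h$ are independent and centered, and their largest variance tends to zero. Their standardized sum tends to $N(0,1)$, so Feller's theorem gives the Lindeberg condition. Consequently,
$$\max_h|\xi_h|=o_p(1),\qquad\|\xi\|^2=\tau^2+o_p(1),\qquad\|\tilde\xi-\xi\|=o_p(1),\tag{S.3}$$
where the last relation holds because both within-sample sums are $O_p(1)$.

The remainder $R(Q_1,Q_2)=T(Q_1,Q_2)-Q_1\varphi-Q_2\psi$ is convex in each argument. We use $R_{m,n}$ and $R(A,B)$ as for $T$. Since Lemma 2 covers every comparable sequence, for fixed $\varepsilon>0$ and $J>1$,
$$\sup\big\{\Pr(|R_{s,t}|>\varepsilon):\ s/m_0,\ t/n_0\in[1/J,J]\big\}\to0.\tag{S.4}$$

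### S2. Proof of Theorem 1

A *$q$-thinning* of an index set retains each index independently with probability $q$. Let $u_A$ be the uniform probability vector on $A$.

**Lemma 3.** *Let $K\ge2$ and $q=1/(2K+2)$. There is $\delta\in(0,1)$, depending only on $K$, with the following property. Let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,m\}$ such that a $q$-thinning falls outside $\mathcal A$ with probability less than $\delta$. Then $B_m(K)$ lies in the convex hull of $\{u_A:A\in\mathcal A\}$.*

*Proof.* Suppose $w\in B_m(K)$ is outside the hull. Separate it strictly by a vector, and subtract a constant from all coordinates of that vector. This gives $g\ne0$ with $g^\top w=0$ and $\sum_{i\in A}g_i<0$ for all $A\in\mathcal A$.

Under a law $\Pr_p$, include index $i$ in $A$ independently with probability $p_i=qmw_i\in[q/K,1/2]$. The sum $Z=\sum_{i\in A}g_i$ has mean zero and positive variance, and
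$$EZ^4\le3(EZ^2)^2+\sum_ig_i^4p_i(1-p_i)\le\kappa(EZ^2)^2,\qquad\kappa=3+\frac{2K}q.$$
Hölder's inequality gives $E|Z|\ge(EZ^2/\kappa)^{1/2}$. Also, $E|Z|=2EZ_+\le2\{EZ^2\Pr_p(Z>0)\}^{1/2}$. Hence $\Pr_p(A\notin\mathcal A)\ge1/(4\kappa)$.

Under the $q$-thinning law $\Pr_q$, the likelihood ratio $d\Pr_p/d\Pr_q$ has second moment
$$\prod_i\Big\{1+\frac{(p_i-q)^2}{q(1-q)}\Big\}\le\exp\Big(\frac{qK^2}{1-q}\Big)\le e^K.$$
By the Cauchy–Schwarz inequality, $\Pr_q(A\notin\mathcal A)\ge e^{-K}/(16\kappa^2)$. Taking this number as $\delta$ gives a contradiction. ∎

*Proof of Theorem 1.* Fix $\varepsilon>0$, and let $A$ and $B$ be independent $q$-thinnings of the two samples. Call $(A,B)$ bad if either set is empty or $R(A,B)>\varepsilon$. By (S.4), the probability of a bad pair tends to zero. So, with probability tending to one, its conditional probability given the data is below $\delta^2$. Fix such data.

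Outside a family of sets $B$ of probability less than $\delta$, the conditional probability given $B$ of a bad pair is below $\delta$. For each remaining $B$, Lemma 3 and convexity give $R(F^w,G^{u_B})\le\varepsilon$ for all $w\in B_m(K)$. Applying Lemma 3 again, to the second sample, gives
$$R(F^w,G^v)\le\varepsilon\quad\text{on }B_m(K)\times B_n(K).$$

For the lower bound, let $u$ be the uniform vector and put $w'=u-(w-u)/(2K)$. Then $w'\in B_m(K)$ and $u=\lambda w+(1-\lambda)w'$, with $\lambda=1/(2K+1)$. Do the same for $v$. Convexity in each argument gives
$$R_{m,n}\le\lambda^2R(F^w,G^v)+(1-\lambda^2)\varepsilon.$$
Since $R_{m,n}=o_p(1)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### S3. Proofs of Theorem 2 and Corollaries 1 and 2

*Proof of Theorem 2(a).* Write $z_i=mw_i-1$ and $\rho(z)=R(F^w,G_n)$. Let $g$ be any subgradient of $\rho$ at zero with $\sum_ig_i=0$. If $g\ne0$, the point $z=g/(2\|g\|)$ corresponds to weights in $B_m(2)$. Theorem 1 then gives
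$$\|g\|\le2\{\rho(z)-\rho(0)\}=o_p(1).\tag{S.5}$$

Deleting $X_i$ corresponds to the vector $z^{(i)}$ with entry $-1$ at $i$ and $1/(m-1)$ elsewhere. Put $r_i=\rho(z^{(i)})-\rho(0)-g^\top z^{(i)}\ge0$ and $D_h=T_{m,n}-T^{(-h)}$. Then
$$D_i=\frac m{m-1}(\tilde\xi_i+g_i)-r_i.$$
The same construction applies to the second sample. Summing over all observations shows that the nonnegative $r_h$ add up to $b$, so $\|r\|\le b$. By (S.3) and (S.5),
$$\|D-\xi\|\le b+o_p(1).\tag{S.6}$$
From $V_h=T_{m,n}+(N-1)D_h$ we also have
$$T_{jack}=T_{m,n}-\frac{N-1}Nb,\qquad\hat s^2=\Big(\frac{N-1}N\Big)^2\Big(\|D\|^2-\frac{b^2}N\Big).\tag{S.7}$$

Thus (i) implies (iii), and then (ii). Since $\hat s\le b+O_p(1)$, (ii) implies (i). Under (iii), both $T_{jack}/\tau$ and $T_{m,n}/\tau$ tend to $N(0,1)$, and Lemma 1 applied to their difference gives (i).

For Wilks' theorem we follow Owen (1990). Assume (i) and put $a_h=V_h/N$. Then $\|a-\xi\|=o_p(1)$ and $\sum_ha_h=T_{m,n}+o_p(1)$. If the $a_h$ did not take both signs, we would have $\|a\|^2\le\max_h|a_h|\,|\sum_ha_h|$. By (S.3), this has probability tending to zero.

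When both signs occur, $l(0)=2\sum_h\log(1+\lambda a_h)$, where $\sum_ha_h/(1+\lambda a_h)=0$. This equation implies
$$\frac{|\lambda|\,\|a\|^2}{1+|\lambda|\max_h|a_h|}\le\Big|\sum_ha_h\Big|,$$
so $\lambda=O_p(1)$. Taylor expansion gives $\lambda=\sum_ha_h/\|a\|^2+o_p(1)$, and hence $l(0)=T_{m,n}^2/\tau^2+o_p(1)$. ∎

*Proof of Theorem 2(b).* Deleting observations at random turns a convex statistic into a submartingale. This is the conditional form of the monotonicity in Mak, Morton and Wood (1999). The drift is the jackknife bias estimate divided by the sample size. Since no moments are assumed, we stop the process before a large value can be reached.

Fix $\varepsilon>0$ and a sequence $n\in(n_0,2n_0]$. Take $2m_0$ observations from $F$. For a set $A$ of their indices, let $R(A)$ be the remainder based on $A$ and the whole second sample, and put
$$b(A)=\sum_{i\in A}\{R(A\setminus\{i\})-R(A)\}\ge0.$$
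The linear terms cancel in this sum. Hence $b(A)$ is distributed as $b_X$, the first sample's contribution to $b$ at sizes $(|A|,n)$.

Call $A$ *high* if $R(A)>\varepsilon$. Let $U_a(A)$ be the fraction of $a$-element subsets of $A$ that are high. With $s=\lfloor m_0/8\rfloor$, define
$$W(A)=17U_s(A)+\frac2s\sum_{a=s}^{3s}U_a(A).$$

Suppose $A$ is high and $m_0\le|A|\le2m_0$. Write $|A|=js+t$ with $3s\le t<4s$, so that $j\le17$ for large $m_0$. For $s<a\le2s$, partition $A$ at random into $j$ blocks of size $s$, one of size $a$ and one of size $t-a$. By convexity, at least one block is high. Thus
$$jU_s(A)+U_a(A)+U_{t-a}(A)\ge1.$$
Averaging over $a$ gives $W(A)\ge1$.

Next, if $|A|>m_0$ and $a\le3s$, then $U_a(A\setminus\{i\})\le U_a(A)|A|/(|A|-a)\le2U_a(A)$. Consequently, for $m_0<|A|\le2m_0$,
$$W(A)<1/2\quad\Longrightarrow\quad R(A\setminus\{i\})\le\varepsilon\ \text{ for all }i\in A.\tag{S.8}$$

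Start from the full set $A_{2m_0}$, and obtain $A_{m-1}$ from $A_m$ by deleting a uniformly chosen index. Given the data, this is a finite Markov chain. As $m$ decreases, $W(A_m)$ is a nonnegative martingale, and $R(A_m)$ has drift $b(A_m)/m$.

Let $\zeta$ be the largest $m\in[m_0,2m_0]$ with $W(A_m)\ge1/2$, or $m_0$ if there is none. By Doob's inequality and (S.4),
$$\Pr(\zeta>m_0)\le2EW(A_{2m_0})\to0.$$
With probability tending to one, $|R(A_{2m_0})|\le\varepsilon$. For such data, (S.8) gives $R(A_\zeta)\le\varepsilon$, and optional stopping yields
$$E\Big\{\sum_{m=\zeta+1}^{2m_0}\frac{b(A_m)}m\ \Big|\ \text{data}\Big\}=E\{R(A_\zeta)\mid\text{data}\}-R(A_{2m_0})\le2\varepsilon.$$
By Markov's inequality,
$$\Pr\Big\{\sum_{m=m_0+1}^{2m_0}\frac{b(A_m)}m>\sqrt\varepsilon\Big\}\le2\sqrt\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, $m_0^{-1}\sum_mb(A_m)=o_p(1)$. It follows that $m_0^{-1}\sum_mE\min\{b(A_m),1\}\to0$.

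The sequence $n$ was arbitrary, so this convergence is uniform over $n\in(n_0,2n_0]$. Exchanging the samples and adding the two results gives
$$\omega:=\frac1{m_0n_0}\sum_{m=m_0+1}^{2m_0}\ \sum_{n=n_0+1}^{2n_0}E\min(b_{m,n}/\tau_{m,n},1)\to0.\tag{S.9}$$
Let $\mathcal E$ consist of the pairs whose summand exceeds $\sqrt\omega$. It has at most $\sqrt\omega\,m_0n_0$ elements, and (i) holds outside it. ∎

*Proof of Corollary 1.* By a subsequence argument, C.2 holds for all $m_0\asymp n_0$. For fixed $\delta>0$, the square $(\delta M,M]^2$ is covered by boundedly many boxes of the form in (S.9), with sides of order $M$. The rest of $[2,M]^2$ has at most $2\delta M^2$ points. So the average of $E\min(b/\tau,1)$ over $[2,M]^2$ tends to zero.

List the pairs in order of $\max(m,n)$. A bounded nonnegative sequence whose Cesàro means vanish tends to zero outside a set of density zero. Theorem 2(a) now applies. ∎

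*Proof of Corollary 2.* The quantities $D$, $b$ and $\xi$ are linear in the functional. Thus $b$, $\|D-\xi\|$ and $T_{m,n}-\theta-\sum_h\xi_h$ are all $o_p(\tau)$. The Lindeberg condition is preserved under finite sums, because $\sum_r|a_r|\tau_r=O(\tau)$. These facts are all that was used to derive (2.1) from (S.7). ∎

### S4. Proof of Theorem 3

Put $e_j=2^{-j}|\mathcal E\cap(2^j,2^{j+1}]|$, so that $e_j\to0$. For $k\in\mathcal E\cap(2^j,2^{j+1}]$, let $c_k=e_j^{-1/2}$. Then $c_k\to\infty$ in $\mathcal E$, $c_k\le\sqrt k$, and
$$a(m):=\sum_{k\in\mathcal E,\,k>m}c_kk^{-3/2}\le\sum_{j:\,2^{j+1}>m}e_j^{1/2}2^{-j/2}=o(m^{-1/2}).$$

Let $M_j(Q)=\sup_{|S|\le j}Q(S)$, which is convex and continuous in total variation. Define
$$T(Q)=\int x\,dQ(x)+\sum_{k\in\mathcal E}c_kk^{-1/2}\Big\{M_{k-1}(Q)-1+\frac1k\Big\}_+.$$
The $k$th term is at most $c_kk^{-3/2}$. The series therefore converges uniformly, and $T$ is bounded, convex and continuous in total variation.

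If $Q$ is uniform on $m$ distinct points, the positive part equals $1/k$ for $k>m$ and zero otherwise. Hence $T(F_m)=\bar X+a(m)$ almost surely, which gives the normal limit. For $m\in\mathcal E$,
$$V_i=X_i+a(m)-(m-1)c_mm^{-3/2}.$$
So $m\hat s^2\to1/12$, while $\sqrt m(T_{jack}-1/2)=-c_m+O_p(1)\to-\infty$.

The $V_i$ are uniformly bounded. For any weights feasible in $l(1/2)$, Jensen's inequality gives $\sum_i\log[mp_i\{1-m^{-1/2}(V_i-1/2)\}]\le0$ for large $m$. Therefore
$$l(1/2)\ge2\sum_i\log\{1-m^{-1/2}(V_i-1/2)\}=2c_m+O_p(1)\to\infty.\qquad∎$$

### S5. Proof of Theorem 4

*Infinitesimal jackknife.* We have $\gamma_i/m=\tilde\xi_i+g_i$, with $g$ as in (S.5), and likewise for the second sample. The claim follows from (S.3).

*Profile empirical likelihood.* Fix $c>0$, and let $z\in\mathbb R^N$ collect the numbers $mw_i-1$ and $nv_j-1$. Let $\mathcal C$ be the compact convex set of weights with
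$$-2\sum_h\log(1+z_h)=2\sum_h\{z_h-\log(1+z_h)\}\le c.$$
Each summand on the right is nonnegative, so each $1+z_h$ lies in a fixed compact subset of $(0,\infty)$. Also, $2\{x-\log(1+x)\}\ge x^2/(1+|x|)$. Hence $\mathcal C\subset B_m(K)\times B_n(K)$ for some $K=K(c)$. By Theorem 1,
$$T(F^w,G^v)=T_{m,n}+\xi^\top z+o_p(1)\quad\text{uniformly on }\mathcal C.$$

Separating the coordinates with $|z_h|\le\varepsilon$ from the others gives, on $\mathcal C$,
$$|\xi^\top z|\le\|\xi\|\sqrt{c(1+\varepsilon)}+\frac{2K^2}\varepsilon\max_h|\xi_h|.$$
Conversely, for $0<t<\sqrt c$, (S.3) shows that $z=\pm t\tilde\xi/\|\tilde\xi\|$ corresponds to weights in $\mathcal C$ with probability tending to one. At these points, $\xi^\top z=\pm t\|\tilde\xi\|$.

A finite separately convex function is continuous on the relative interior of the product of the two simplices. So the image of $\mathcal C$ is a compact interval, with endpoints $T_{m,n}\pm\tau\sqrt c+o_p(1)$. By compactness, $l^*(0)\le c$ exactly when this interval contains zero. The probability of that event tends to $\Pr(\chi_1^2\le c)$.

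*Bootstrap.* We use the decomposition into layers that underlies the multiplier inequality (van der Vaart and Wellner (1996), Section 2.9). Let $A_k$ index the $X_i$ drawn at least $k$ times, and put $m_k=|A_k|$. Define $B_j$ and $n_j$ in the same way for the second sample. By convexity, omitting empty layers,
$$R(F^*,G^*)\le\sum_{k,j\ge1}\frac{m_kn_j}{mn}R(A_k,B_j).$$

The layers are independent of the data. By C.3 and Lemma 2, $E(R_{s,t})_+^2\le Cmn/(st)$ for $s\le m$ and $t\le n$. Since $Em_k/m\le1/k!$, the positive part of term $(k,j)$ has expectation at most $C(k!\,j!)^{-1/2}$. For fixed $(k,j)$, the ratios $m_k/m$ and $n_j/n$ have positive limits in probability, so this expectation tends to zero by (S.4) and the second-moment bound. Dominated convergence gives $ER(F^*,G^*)_+\to0$.

Let $E^*$ denote expectation given the data. Jensen's inequality in each argument gives $E^*R(F^*,G^*)\ge R_{m,n}$. Hence
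$$E^*|R(F^*,G^*)|\le2E^*R(F^*,G^*)_+-R_{m,n}=o_p(1).$$
Finally, $(F^*-F_m)\varphi+(G^*-G_n)\psi$ is a sum of conditionally independent centered terms. They are bounded by $\max_h|\tilde\xi_h|$ and have total variance $\|\tilde\xi\|^2$. Lindeberg's theorem and (S.3) complete the proof. ∎

### S6. Proofs of Theorem 5 and Corollary 3

*Proof of Theorem 5.* We return to the original scale, on which $\tau\asymp N^{-1/2}$. Put $H_1=(F_m-F)f_1^*$, $H_2=(G_n-G)f_2^*$, and
$$\alpha_1(f)=(F_m-F)(f_1-f_1^*),\qquad\alpha_2(f)=(G_n-G)(f_2-f_2^*),$$
$$\alpha_3(f)=\{(F_m-F)\times(G_n-G)\}f.$$
Then
$$(F_m\times G_n)f=\theta+H_1+H_2+\alpha_1(f)+\alpha_2(f)+\alpha_3(f)-\Delta(f).\tag{S.10}$$
We first show that
$$\Xi_{m,n}=\sup_{f\in\mathcal H}\Big\{2\sum_{k=1}^3|\alpha_k(f)|-\Delta(f)\Big\}\quad\text{satisfies}\quad E\Xi_{m,n}=o(N^{-1/2}).\tag{S.11}$$

*The degenerate term.* Let $r=d\log N/N$. Symmetrizing in each sample with independent random signs gives
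$$E\sup_f|\alpha_3(f)|\le\frac4{mn}E\sup_f\Big|\sum_{i,j}\epsilon_i\epsilon_j'f(X_i,Y_j)\Big|.$$
Each kernel is bounded by one and built from two half-spaces in $\mathbb R^{2d}$. By Sauer's lemma, there are at most $N^{Cd}$ distinct arrays $\{f(X_i,Y_j)\}$. Given the data, each sum has $L^p$ norm at most $p\sqrt{mn}$ for $p\ge2$, by Khintchine's inequality applied twice. Taking $p\asymp d\log N$ gives $E\sup_f|\alpha_3(f)|\le Cr$.

*The linear terms.* For every $Q$, the class $\mathcal H$ has $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{Cd}$ (van der Vaart and Wellner (1996), Theorem 2.6.4). By Jensen's inequality, so does $\{f_1-f_1^*\}$.

We use the following maximal inequality. Suppose a class of functions $g$ is bounded by 2, has these covering numbers, and satisfies $\sup_gFg^2\le s^2$. Then $Z=\sup_g|(F_m-F)g|$ obeys
$$(EZ^4)^{1/4}\le C\Big(s\sqrt{\frac{d\Lambda}m}+\frac{d\Lambda}m\Big),\qquad\Lambda=\log(e+1/s).\tag{S.12}$$
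The bound for $EZ$ is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Talagrand's inequality, in the form of Bousquet (2002), extends it to the fourth moment.

Replacing $\eta$ by $\max(\eta,L^2r)$ preserves C.4, so assume $\eta\ge L^2r$. Let $\delta_j=2^j\eta/L$ and $Z_j=\sup\{|\alpha_1(f)|:\Delta(f)\le\delta_j\}$. Applying (S.12) with $s^2=2L\delta_j$ gives
$$EZ_0\le C\sqrt{\frac{d\eta\log(e/\eta)}N}+Cr=o(N^{-1/2}),\qquad EZ_j^4\le C(L\delta_jr)^2.$$
Since $(x-a)_+\le x^4/a^3$ for $x\ge0$ and $a>0$,
$$E\sup_f\Big\{2|\alpha_1(f)|-\frac{\Delta(f)}2\Big\}\le2EZ_0+\sum_{j\ge1}E\Big(2Z_j-\frac{\delta_j}4\Big)_+\le2EZ_0+C\sum_{j\ge1}\frac{L^2r^2}{\delta_j}.$$
The last sum is at most $Lr=o(N^{-1/2})$. The same argument applies to $\alpha_2$, which proves (S.11).

*Conclusion.* By (S.10), $|T_{m,n}-\theta-H_1-H_2|\le\Xi_{m,n}$, where the lower bound follows by taking $f=f^*$. The central limit theorem for bounded summands now gives C.2.

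To verify (i), extend $T$ to signed measures by (3.2), and consider the convex function
$$h(t)=T\{F_{m-1}+t(F_{m-1}-F),\,G_n\}.$$
Integrating over $X_m$ and using Jensen's inequality gives $ET_{m,n}\ge Eh(-1/m)$. Therefore
$$Eb_X=m(ET_{m-1,n}-ET_{m,n})\le mE\{h(0)-h(-1/m)\}\le E\{h(1)-h(0)\}.$$
We have $Eh(0)\ge\theta$. The expansion of $h(1)$ is (S.10) at sizes $(m-1,n)$ with $H_1$, $\alpha_1$ and $\alpha_3$ doubled, so $Eh(1)\le\theta+E\Xi_{m-1,n}$. Thus $Eb_X=o(N^{-1/2})$, and the same holds for the second sample. Since $b\ge0$, (i) follows, and Theorem 2(a) applies. ∎

*Proof of Corollary 3.* (a) Take $L=N^{1/4}$, and let
$$\eta=\sup_f\{F(f_1-f_1^*)^2+G(f_2-f_2^*)^2-L\Delta(f)\}.$$
The two squared distances are bounded and tend to zero with $\Delta(f)$. Hence $\eta\to0$.

For a single marker, the optimal threshold is $c^*=\inf\{t:S_G(t)\le P_0\}$. Let $J$ be the set on which $I(x\ge c)$ and $I(x\ge c^*)$ differ. Then $\Delta(f)=\int_J|P_0-S_G|\,dF$ and $(F\times G)(f-f^*)^2\le F(J)$. The integrand is positive $F$-almost everywhere, so $\Delta(f)\to0$ forces $F(J)\to0$.

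(b) Let $\Phi$ be the standard normal distribution function. Put $\beta^*=\mu/\|\mu\|$, $c^*=\Phi^{-1}(1-P_0)$ and $a=\beta^\top\mu$. Then
$$(F\times G)f=\Psi(a,c)=\int_c^\infty\{\Phi(t)-\Phi(c^*)\}\Phi'(t-a)\,dt.$$
For $|a|\le\|\mu\|$, the derivative $\partial_a\Psi(a,c^*)$ is bounded below by a positive constant, and $\Psi(a,c^*)-\Psi(a,c)\ge C^{-1}\min\{(c-c^*)^2,1\}$. Since $\|\mu\|-a=\|\mu\|\,\|\beta-\beta^*\|^2/2$,
$$\|\beta-\beta^*\|^2+\min\{(c-c^*)^2,1\}\le C\Delta(f),$$
with $C$ independent of $d$.

Replacing $c$ by $c^*$ changes $f_1$ and $f_2$ uniformly by at most $\min(|c-c^*|,1)$. At $c=c^*$,
$$f_1(x)=\{\Phi(\beta^\top x)-\Phi(c^*)\}_+,\qquad f_2(y)=P_0\Phi(a-c^*)-\{\Phi(\beta^\top y-a)-\Phi(c^*-a)\}_+.$$
These are Lipschitz in $(\beta^\top x,\beta^\top y,a)$, so their $L^2$ distances from $f_1^*$ and $f_2^*$ are at most $C\|\beta-\beta^*\|$. Finally, $\sigma_1^2$ is a positive constant. Thus C.4 holds with $\eta=0$ and constant $L$. ∎
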